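\documentclass{article}
\usepackage{times,geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\w}{\bm{w}}
\newcommand{\x}{\bm{x}}
\newcommand{\PP}{\bm{P}}
\newcommand{\Reg}{{\rm Regret}(T)}

\title{Online Non-Stationary Generalized Linear Models with Noisy Outputs:\\ The Polynomial-Time Regret of Every Monotone Activation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known fast rates for tracking a generalized linear model (GLM) deteriorate with the smallest slope of its activation, which also controls the quasar-convexity of the squared loss. We determine what an activation really costs when the outputs are noisy. To every monotone activation we attach an explicit quantity $Q_K$, which compares its increments on nested intervals whose lengths differ by a factor of at most $K$. Up to factors polynomial in the dimension $n$ and in $\log T$, the minimax dynamic regret is $Q_1$. A polynomial-time learner built from Kalman-type filters attains $Q_K$ with $K=\OO(n\log T)$. Under the bipartite planted clique conjecture, no polynomial-time learner improves on $Q_K$ with $K=n^{1/5}$. It follows that the minimax rate is efficiently attainable for every analytic monotone activation, even when the loss is not quasar-convex. We also obtain tight polynomial-time rates for the leaky ReLU, logistic and ReLU activations. Each of them can exceed the minimax rate by a power of $T$.
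\end{abstract}

\section{Introduction}
A system that is monitored for a long time rarely stays the same, and a predictor of its output must be revised as measurements arrive. The simplest nonlinear model of this situation is a GLM with a drifting parameter. At time $t$, an input $\x_t\in\R^n$ produces the output $\sigma(\langle\w_t^\star,\x_t\rangle)$ plus noise, where the activation $\sigma$ is known and monotone. A learner is judged by its dynamic regret, as a function of the horizon $T$ and the path variation $V$ of the parameter. Since the squared loss is non-convex, what is possible and what is possible efficiently may differ.

Pun and Shames \cite{PS24} approach this problem through quasar-convexity and bound the dynamic regret of online gradient descent. Their quasar-convexity constant is essentially the ratio of the smallest to the largest slope of $\sigma$. It equals $\kappa$ for the leaky ReLU with leak $\kappa$, and it is of order $e^{-R}$ for the logistic function on $[-R,R]$. For the ReLU they need a well-spread input distribution and a good initialization. Their GLM results concern noiseless outputs, and they propose noisy outputs as a direction for future work.

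With noise, two kinds of efficient guarantee are known. The GLM-tron \cite{KKKS11} is gradient descent on a convex surrogate. Combined with the analysis of \cite{Zin03}, it gives the \emph{slow rate} $\sqrt{T(1+V)}$ for every monotone Lipschitz activation. Newton-type methods give \emph{fast rates} but need curvature. For slopes in $[\kappa,1]$ and $V=0$, \cite{FR20} obtains regret $\OO(\kappa^{-2}n\log T)$, and the inverse slope also appears in recent work on drifting GLM bandits \cite{LO26}. For exp-concave losses, which cover linear $\sigma$, \cite{BW21} obtains the rate $1+T^{1/3}V^{2/3}$ and \cite{Li26} finds its dependence on $n$. For logistic regression with binary labels, improper prediction avoids the factor $e^R$ \cite{FKLMS18}. There, however, the noise variance shrinks together with the slope, which is not so for additive noise.

Evidence for computational barriers comes from classification. For halfspaces with random label noise, \cite{DDKWZ23} proves statistical-query and low-degree lower bounds by hiding a rare halfspace in the noise, and \cite{MCDD26} studies drifting halfspaces in the low-degree model. To our knowledge, no previous work determines which activations admit fast rates in polynomial time, even for $V=0$.

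This paper answers the question for every monotone activation and every $V$, in terms of the modulus $Q_K$ of Definition~\ref{def:Q}. Up to factors polynomial in $n$ and $\log T$,
\[
\text{minimax regret}\ \approx\ Q_1,\qquad Q_{n^{1/5}}\ \lesssim\ \text{polynomial-time regret}\ \lesssim\ Q_{\OO(n\log T)}.
\]
Only the lower bound on the polynomial-time regret is conditional. The obstacle to efficiency turns out to be an interval on which $\sigma$ is much flatter than on a comparable interval around it. A vanishing slope alone costs only a polynomial in $n$. Table~\ref{tab} lists the consequences.

\begin{table}[t]
\centering
\begin{tabular}{cccc}
Work & Activation & Polynomial-time regret & Lower bound\\ \hline
\cite{KKKS11,Zin03} & $1$-Lipschitz & $\sqrt{T(1+V)}$ & --\\
\cite{FR20} & Slope in $[\kappa,1]$, $V=0$ & $\kappa^{-2}$ & --\\
\cite{BW21,Li26} & Linear & $1+F$ & Statistical\\ \hline
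This work & Any monotone & $1+Q_{{\rm poly}(n,\log T)}$ & Computational\\
 & Analytic & $1+F$ & Statistical\\
 & Leaky ReLU & $\min\{\sqrt{T(1+V)},\,\kappa^{-1}+\kappa^{-1/3}F\}$ & Computational\\
 & Logistic & $F+\min\{\sqrt{T(1+V)},\,e^R(1+V)\}$ & Computational\\
 & ReLU & $\sqrt{T(1+V)}$ & Computational
\end{tabular}
\caption{Regret with noisy outputs, where $F=T^{1/3}V^{2/3}$ and $V\le T$. Factors polynomial in $n$ and $\log T$ are omitted.}
\label{tab}
\end{table}

\smallskip
\noindent\textbf{Paper Organization.} Section~\ref{sec:prob} defines the model and the modulus. Sections~\ref{sec:up} and~\ref{sec:low} prove the upper and lower bounds. Section~\ref{sec:app} treats specific activations, and Section~\ref{sec:conc} lists open questions.

\smallskip
\noindent\textbf{Notation.} The Euclidean norm is $\|\cdot\|$, and $\|\x\|_{\PP}^2=\x^\top\PP\x$. An interval $I=[a,b]$ with $a<b$ has length $|I|$ and increment $\sigma[I]=\sigma(b)-\sigma(a)$. Clipping means projection onto $[-1,1]$. Constants in $\OO$, $\Omega$ and $\Theta$ are absolute unless stated otherwise.

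\section{Problem Statement and Preliminaries}\label{sec:prob}
Let $T\ge2$, and let $\sigma\colon[-1,1]\to[-1,1]$ be known and nondecreasing. It may depend on $T$ and $n$. We require only that it be $T$-Lipschitz. An \emph{instance} is a sequence $(\x_t,\w_t^\star)_{t\le T}$, fixed in advance, such that
\[
\|\x_t\|^2\le n,\qquad \|\w_t^\star\|\le1,\qquad z_t:=\langle\w_t^\star,\x_t\rangle\in[-1,1],\qquad \sum_{t<T}\|\w_{t+1}^\star-\w_t^\star\|\le V.
\]
In round $t$ the learner sees $\x_t$, predicts $\hat y_t$, and then observes $y_t=\sigma(z_t)+\xi_t$. The $\xi_t$ are independent $\mathcal N(0,1)$ variables; the upper bounds use only that they are conditionally $1$-sub-Gaussian. The dynamic regret is
\[
\Reg=\sum_{t=1}^T\EE\big[(\hat y_t-\sigma(z_t))^2\big].
\]
For i.i.d.\ inputs and predictions $\sigma(\langle\w_t,\x_t\rangle)$, this is twice the regret studied in \cite{PS24}. We allow arbitrary predictions, and we ignore rounding errors as usual.

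\begin{definition}[Distortion Modulus]\label{def:Q}
Write $S_I=1+V/|I|$. For $K\ge1$, let
\begin{equation}\label{eq:Q}
Q_K=\sup_{\substack{J\subseteq I\subseteq[-1,1]\\ |I|\le K|J|}}\ \min\left\{T\sigma[I]^2,\ \ \sigma[I]\sqrt{S_IT},\ \ S_I\,\frac{\sigma[I]}{\sigma[J]}\right\},
\end{equation}
where $I,J$ are intervals and the last term is $+\infty$ if $\sigma[J]=0$.
\end{definition}

The path budget allows the parameter to cross $I$ about $S_I$ times. The three terms are the cost of not learning at this scale, the slow rate, and the fast rate multiplied by the distortion $\sigma[I]/\sigma[J]$. The modulus is nondecreasing in $K$. When $J=I$, the middle term is the geometric mean of the other two. Hence, if $\sigma$ is $G$-Lipschitz,
\begin{equation}\label{eq:Q1}
Q_1=\sup_I\min\{T\sigma[I]^2,S_I\}\le1+T^{1/3}(GV)^{2/3}.
\end{equation}

\begin{proposition}[Regret without Computational Constraints]\label{prop:stat}
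The minimax regret is at least $\Omega(Q_1)$ and at most $\OO(n^{3/2}\log^2(nT))(1+Q_1)$.
\end{proposition}

In the upper bounds we assume $T=2^L$ for an integer $L$, since padding the horizon changes $Q_K$ by a factor of at most $2$. Put
\[
\lambda_j=2^{-j},\qquad S_j=1+V/\lambda_j,\qquad \omega_j=\max\{\sigma[I]\colon I\subseteq[-1,1],\ |I|=\lambda_j\}.
\]
Let $j^\star$ be the least $j\ge0$ with $T\omega_j^2\le S_j$. The Lipschitz bound gives $j^\star\le2L$. By \eqref{eq:Q1} and $\omega_j\le2$,
\begin{equation}\label{eq:crit}
T\omega_{j^\star}^2\le Q_1,\qquad S_j\le\min\{Q_1,4T\}\quad\text{for }j<j^\star.
\end{equation}

We use two standard tools. A \emph{specialist} \cite{FSSW97} is a rule that, given the past and $\x_t$, either abstains or predicts a number in $[-1,1]$. A \emph{window} is a dyadic subinterval of $\{1,\dots,T\}$, as in \cite{DGS15}. The variation of a window $W$ is the sum of $\|\w_{t+1}^\star-\w_t^\star\|$ over $t$ with $t,t+1\in W$.

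\begin{lemma}[Aggregation]\label{lem:agg}
Suppose that in every round at least one of $D$ specialists predicts. There is a learner, using $\OO(D)$ additional operations per round, such that for every specialist $i$,
\[
\EE\sum_{t\in A_i}(\hat y_t-\sigma(z_t))^2\le4\,\EE\sum_{t\in A_i}(\hat y_{i,t}-\sigma(z_t))^2+16\ln D.
\]
Here $A_i$ is the set of rounds in which $i$ predicts, and $\hat y_{i,t}$ is its prediction.
\end{lemma}

\begin{lemma}[Dyadic Partitions]\label{lem:dyadic}
Let $v>0$ and $S\ge1$. The maximal windows with variation at most $v$ and length at most $\max\{1,T/S\}$ partition the horizon into at most $1+4S+2LV/v$ parts. Decreasing $v$ and increasing $S$ refines the partition.
\end{lemma}

Both lemmas and Proposition~\ref{prop:stat} are proved in Appendix~\ref{app:prelim}.

\section{Online Tracking in Polynomial Time}\label{sec:up}
The learner is a cascade of filters, one for each scale $\lambda$. A filter receives a \emph{hint} $\zeta_t$, which is meant to lie within $\lambda$ of $z_t$. It either halves this uncertainty and passes a new hint on, or it makes a prediction and learns from the output. Passing inputs through levels of increasing accuracy goes back to \cite{Aue02}. The update is a damped relative of the divided-difference Kalman filter \cite{NPR00}, and its analysis uses the determinant potential of the online Newton step \cite{HAK07}.

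First extend $\sigma$ to $\R$ by reflection. Let $\psi\colon\R\to[-1,1]$ be the triangle wave of period $4$ that is the identity on $[-1,1]$. The extension is the continuous nondecreasing function with $\sigma[I]=\sigma[\psi(I)]$ whenever $I$ has no odd integer in its interior. Set
\[
N=6nL,\qquad \theta=\frac1{1024N},\qquad \Lambda=400\sqrt{NL}.
\]

\noindent\textbf{The filter with window $W$ and scale $\lambda\in[T^{-2},1]$.} Start from $\w=\bm0$ and $\PP=\bm I$. In each round $t\in W$ in which a hint $\zeta_t$ arrives, do the following.
\begin{enumerate}
\item Project $\w$, in the norm $\|\cdot\|_{\PP}$, onto the slab $\{\w'\colon|\langle\w',\x_t\rangle-\zeta_t|\le2\lambda\}$. Put $\hat z_t=\langle\w,\x_t\rangle$.
\item If $4\Lambda\|\x_t\|_{\PP^{-1}}\le\lambda$, abstain and pass on the hint $\hat z_t$.
\item Otherwise, compute
\[
\bar y_t=\frac{\sigma(\hat z_t+\theta\lambda)+\sigma(\hat z_t-\theta\lambda)}2,\qquad
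\Delta_t=\frac{\sigma(\hat z_t+\theta\lambda)-\sigma(\hat z_t-\theta\lambda)}2,
\]
and put $s_t=\Delta_t+|W|^{-1/2}$ and $\bm\phi_t=s_t\x_t/(4\lambda)$. Predict the clipped value of $\bar y_t$, and update
\[
\PP^+=\PP+\bm\phi_t\bm\phi_t^\top,\qquad \w^+=\w+(y_t-\bar y_t)(\PP^+)^{-1}\bm\phi_t.
\]
\end{enumerate}

\noindent\textbf{The learner.} A \emph{chain of level} $j\le2L$ is a sequence of windows $W_0\supseteq\dots\supseteq W_j$. It runs its own filter, with window $W_j$ and scale $\lambda_j$. A chain of level $0$ receives the hint $0$ in every round of $W_0$. A longer chain receives, in the rounds of $W_j$, the hints passed on by the chain $(W_0,\dots,W_{j-1})$. Each chain supplies two specialists. One is its filter. The other is a \emph{terminal} specialist, which predicts $\sigma$ at the clipped hint whenever a hint arrives. The learner combines all specialists by Lemma~\ref{lem:agg}.

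A chain is determined by its last window and by the nondecreasing sequence of the depths of its windows. There are therefore at most $2T\binom{3L+2}{L+1}\le8T^4$ chains. The learner uses ${\rm poly}(n,T)$ arithmetic operations and evaluations of $\sigma$, and it does not need to know $V$.

\begin{theorem}[Regret Bound for Every Monotone Activation]\label{thm:up}
Let $K=6/\theta=\OO(n\log T)$. On every instance, the learner satisfies
\[
\Reg\le\OO(n^{7/2}\log^6T)\,(1+Q_K).
\]
\end{theorem}

No lower bound on the slope is needed because of the following alternative. If $z_t$ lies between the two points $\hat z_t\pm\theta\lambda$, the estimate is already accurate along $\x_t$, and increasing $\PP$ does little harm. If $z_t$ lies outside, monotonicity forces $\bar y_t$ to err by at least $\Delta_t$ in the informative direction, and this pays for the increase of $\PP$.

We prepare for the proof by relating the filter to \eqref{eq:Q}. Write $e_t=\bar y_t-\sigma(z_t)$, and suppose that $|\zeta_t-z_t|\le\lambda$. The interval $[\zeta_t-3\lambda,\zeta_t+3\lambda]$ contains $z_t$ and the interval $[\hat z_t-\theta\lambda,\hat z_t+\theta\lambda]$. Let $I_t\supseteq J_t$ be the images of these two intervals under $\psi$. The odd integers cut the first into at most four pieces and the second into at most two. Hence
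\begin{equation}\label{eq:fold}
|I_t|\le6\lambda,\qquad|J_t|\ge\theta\lambda,\qquad|e_t|\le4\sigma[I_t]\le8,\qquad2\Delta_t\ge\sigma[J_t].
\end{equation}

\begin{lemma}[Guarantee for One Filter]\label{lem:filter}
Suppose that $W$ has variation at most $\theta\lambda/(2\sqrt n)$. Outside an event of probability $3T^{-4}$, the following holds. If all hints received satisfy $|\zeta_t-z_t|\le\lambda$, then
\begin{itemize}
\item[(i)] all hints passed on satisfy $|\hat z_t-z_t|\le\lambda/2$; and
\item[(ii)] $\sum_ts_t|e_t|\le9000N\Lambda^2$, where the sum is over the rounds in which the filter predicts.
\end{itemize}
\end{lemma}

\begin{proof}
All sums are over predicting rounds. We always have $s_t\le3$, and so $\|\bm\phi_t\|^2\le nT^4$. Thus $\ln\det\PP\le n\ln(1+T^5)\le N$ at all times. In a predicting round, $\|\bm\phi_t\|_{\PP^{-1}}>s_t/(16\Lambda)$. The increase of $\ln\det\PP$ in that round is $\ln(1+\|\bm\phi_t\|^2_{\PP^{-1}})$, which is at least $s_t^2/(512\Lambda^2)$ and also at least $\|\bm\phi_t\|^2_{(\PP^+)^{-1}}$. Therefore, whatever the hints are,
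\begin{equation}\label{eq:det}
\sum_ts_t^2\le\Gamma:=512N\Lambda^2,\qquad\sum_t\|\bm\phi_t\|^2_{(\PP^+)^{-1}}\le N.
\end{equation}

Let $\bar\w$ be the true parameter in the first round of $W$. Then $|\langle\bar\w,\x_t\rangle-z_t|\le\theta\lambda/2$ for all $t\in W$. Let $u_t$ be the clipped value of $(\hat z_t-\langle\bar\w,\x_t\rangle)/(4\lambda)$. The coefficients $s_tu_t$ are determined before $\xi_t$, and their squares sum to at most $\Gamma$. By the maximal inequality for exponential supermartingales, all partial sums of $\sum_ts_tu_t\xi_t$ are at most $\sqrt{8L\Gamma}=64\Lambda\sqrt{NL}$, except with probability $e^{-4L}\le T^{-4}$. Also, $\max_t\xi_t^2\le10L$ except with probability $2T^{-4}$. Assume that both bounds hold and that the hints are accurate.

The vector $\bar\w$ then lies in every slab. So Step~1 does not increase $\Phi=\|\w-\bar\w\|_{\PP}^2$, and the clipping in $u_t$ has no effect. Since $\langle\w-\bar\w,\bm\phi_t\rangle=s_tu_t$, expanding the update gives
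\begin{equation}\label{eq:pot}
\Phi^+-\Phi=(s_t^2u_t^2-2s_tu_te_t)+2s_tu_t\xi_t+(e_t-\xi_t)^2\|\bm\phi_t\|^2_{(\PP^+)^{-1}}.
\end{equation}
Call a predicting round \emph{far} if $|\hat z_t-z_t|\ge\theta\lambda$, and \emph{near} otherwise.

In a far round, $u_t$ has the sign of $\hat z_t-z_t$, and $|u_t|\ge\theta/8$. By monotonicity, $u_te_t\ge0$ and $|e_t|\ge\Delta_t$. Using $|u_t|\le1$, we obtain
\[
s_t^2u_t^2-2s_tu_te_t\le s_t|u_t|(\Delta_t+|W|^{-1/2})-2s_t|u_te_t|\le s_t|W|^{-1/2}-\tfrac\theta8s_t|e_t|.
\]
In a near round, $|e_t|\le\Delta_t\le s_t$ and $|u_t|\le3\theta/8$. Hence
\[
s_t^2u_t^2-2s_tu_te_t\le\theta s_t^2.
\]
Now sum \eqref{eq:pot}. Initially $\Phi\le1$. Moreover, $\sum_ts_t|W|^{-1/2}\le\sqrt\Gamma$ by Cauchy--Schwarz, and $(e_t-\xi_t)^2\le148L$ by \eqref{eq:fold}. With \eqref{eq:det}, this gives at all times
\[
\Phi+\frac\theta8\sum_{t\ \rm far}s_t|e_t|\le1+\sqrt\Gamma+\theta\Gamma+128\Lambda\sqrt{NL}+148NL\le\Lambda^2.
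\]
When a hint is passed on, $|\hat z_t-z_t|\le\Lambda\|\x_t\|_{\PP^{-1}}+\theta\lambda/2\le\lambda/2$, which is (i). The far rounds contribute at most $8\Lambda^2/\theta$ to the sum in (ii), and the near rounds contribute at most $\Gamma$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
For $0\le j<j^\star$, let $\Pi_j$ be the partition of Lemma~\ref{lem:dyadic} with $v=\theta\lambda_j/(2\sqrt n)$ and $S=S_j$. These partitions are nested, and $|\Pi_j|=\OO(n^{3/2}L^2)S_j$. Let $\Pi_{j^\star}=\Pi_{j^\star-1}$, or the trivial partition if $j^\star=0$. A window of $\Pi_j$ and its ancestors in $\Pi_0,\dots,\Pi_{j-1}$ form a chain. Among these chains, select the filters of levels $j<j^\star$ and the terminal specialists of level $j^\star$. The selection depends only on the instance, and exactly one selected specialist predicts in each round.

At most $2LT$ filters are selected. The exceptional events of Lemma~\ref{lem:filter} thus have total probability at most $6LT^{-3}$, and they contribute $\OO(1)$ to the expected loss of the selected specialists. Outside these events, all hints along the selected chains are accurate, by induction on the level. The terminal specialists then lose at most $T\omega_{j^\star}^2\le Q_1$ in total.

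Consider a round in which a selected filter of level $j$ predicts. By \eqref{eq:crit}, its window has length at most $4T/S_j$. Hence \eqref{eq:fold} gives
\[
2s_t\ge\sigma[J_t]+\sqrt{S_j/T},\qquad|I_t|\le K|J_t|,\qquad S_{I_t}\ge S_j/6.
\]
One of the three terms in \eqref{eq:Q}, evaluated at $(I_t,J_t)$, is at most $Q_K$. If it is the first, then $e_t^2\le16Q_K/T$. If it is the second or the third, then
\[
\frac{|e_t|}{s_t}\le\frac{8\sigma[I_t]}{\sigma[J_t]+\sqrt{S_j/T}}\le\frac{48Q_K}{S_j}.
\]
In every case, $e_t^2\le16Q_K/T+48(Q_K/S_j)s_t|e_t|$. Clipping does not increase the error. By Lemma~\ref{lem:filter}(ii), the selected filters therefore lose at most
\[
16Q_K+\sum_{j<j^\star}|\Pi_j|\cdot\frac{48Q_K}{S_j}\cdot9000N\Lambda^2=\OO(n^{7/2}L^6)\,Q_K.
\]
Finally, sum the inequality of Lemma~\ref{lem:agg} over the selected specialists. By \eqref{eq:crit}, there are at most $1+\OO(n^{3/2}L^3)Q_1$ of them, and each adds $\OO(L)$.
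\end{proof}

\section{A Matching Computational Lower Bound}\label{sec:low}
We now show that the distortion in \eqref{eq:Q} cannot be avoided efficiently. We use the bipartite planted clique conjecture in the form stated by Brennan and Bresler \cite{BB20}. We assume it for circuits, so that the learner and the activation may depend arbitrarily on $n$, $T$ and $V$.

\begin{assumption}[Bipartite Planted Clique]\label{as:bpc}
Consider any sequence of parameters in which $m,d\to\infty$ are polynomially related, $k_1=o(\sqrt m)$ and $k_2=o(\sqrt d)$. Under the null hypothesis, $\bm A\in\{\pm1\}^{m\times d}$ is uniform. Under the alternative, a uniformly chosen $k_1\times k_2$ submatrix of a uniform matrix is overwritten with ones. No randomized circuits of polynomial size distinguish the two with error probabilities summing to at most $1/2$ along the sequence.
\end{assumption}

\begin{theorem}[Lower Bound for Every Monotone Activation]\label{thm:low}
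Under Assumption~\ref{as:bpc}, for every $\varepsilon>0$ there is $n_0$ with the following property. Let $n\ge n_0$, $T\le n^{1/\varepsilon}$ and $K=n^{1/5}$, and let $\sigma$ and $V\ge0$ be arbitrary. Every learner computed by a randomized circuit of size at most $n^{1/\varepsilon}$ satisfies, on some instance,
\[
\Reg\ge n^{-\varepsilon}Q_K.
\]
\end{theorem}

\begin{remark}[Sense in Which the Bounds Match]
If $T\le{\rm poly}(n)$ and $n$ is large, the value of $K$ in Theorem~\ref{thm:up} is below $n^2$. This is the value of $K$ in Theorem~\ref{thm:low} in dimension $n^{10}$. The bounds thus agree for every activation, up to polynomial factors in the dimension and a polynomial change of the dimension. They do not determine the exact power of $n$.
\end{remark}

\begin{remark}[Input Distribution]
The hard instance consists of phases with i.i.d.\ inputs. For $V=0$ there is one phase, so the theorem applies to ordinary statistical learning. In general, the input distribution changes between phases, whereas \cite{PS24} keeps it fixed.
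\end{remark}

The proof places almost all inputs in the flat interval $J$ and a rare hidden group elsewhere in $I$. Rare events hidden by noise also drive the bound of \cite{DDKWZ23}. Using the rows of a planted matrix as samples follows \cite{BR13}, and converting bits to Gaussians follows \cite{MW15}.

\begin{proof}
\textbf{Step 1: Phases.} We may assume $Q_K>0$. Fix a pair $J\subseteq I$ whose value in \eqref{eq:Q} is at least $Q_K/2$. Put
\[
H=\sigma[I],\quad S=\min\{T,\lfloor S_I\rfloor\},\quad B=\lfloor T/S\rfloor,\quad q=\min\{BH^2,\,H\sqrt B,\,H/\sigma[J]\}.
\]
Then $Q_K\le8Sq$. For $S_I\le T$, this follows from $S_I\le2S$ and $T\le2SB$. For $S_I>T$, it follows from $S=T$ and $q\ge H^2/4$.

Split the horizon into $S$ phases of at least $B$ rounds, and draw the phases independently. The parameter will be constant within a phase and will jump by at most $|I|$ between phases, so its path variation is at most $V$. Let $g=\lceil n^{\varepsilon/5}\rceil$. It suffices to force an expected loss of $\Omega(q/g^4)$ in each phase.

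One possible phase takes $\x_t=(1,0,\dots,0)$ and $\w^\star=(z,0,\dots,0)$, where $z$ is a uniformly random endpoint of $I$. After at most $H^{-2}$ observations, the two laws are within total variation distance $1/2$, and the next prediction has expected loss at least $H^2/16$. This phase therefore costs every learner at least
\begin{equation}\label{eq:twopoint}
\min\{BH^2,1\}/16.
\end{equation}
This settles the case $q\le g^4$. From now on, $g^4<q\le2\sqrt T$.

\smallskip
\noindent\textbf{Step 2: The hard phase.} Set
\[
d=n-1,\quad k_2=\lceil n^{0.45}\rceil,\quad m=\lceil q\rceil^2,\quad k_1=\lceil q/g\rceil,
\]
\[
p=\frac{k_1}{2m},\quad M=\lfloor q^2/g\rfloor,\quad B'=\lfloor M/H^2\rfloor,\quad h=H/g.
\]
The parameters $m,d,k_1,k_2$ satisfy the conditions of Assumption~\ref{as:bpc}. Moreover,
\begin{equation}\label{eq:par}
B'\le B,\qquad B'\sigma[J]^2\le\frac1g,\qquad Mp^2=\OO(g^{-3}),\qquad pM=\Omega(g^2),\qquad\sigma[J]\le\frac h4.
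\end{equation}
Let $z_0$ be the midpoint of $J$. By continuity, some $z_1\in I$ satisfies $|\sigma(z_1)-\sigma(z_0)|=h$. By symmetry, assume $\sigma(z_1)=\sigma(z_0)+h$.

Choose a uniform set $C\subseteq\{1,\dots,d\}$ of size $k_2$. Then draw rows $\bm a_1,\dots,\bm a_M\in\{\pm1\}^d$ independently. With probability $p$ a row is \emph{planted}: it equals $1$ on $C$ and is uniform elsewhere. Otherwise it is \emph{ordinary}: it is uniform, conditioned on its average over $C$ having absolute value at most $1/(2K)$. Each input of the phase is $(1,\bm a_i)$ for an independent uniform index $i$, and
\[
\w^\star=\Big(z_0,\ \frac{z_1-z_0}{k_2}\bm1_C\Big).
\]
Planted rows give $z_t=z_1$, and ordinary rows give $z_t\in J$. For large $n$, we have $\|\w^\star\|\le1-|J|/2+K|J|/\sqrt{k_2}\le1$. Two such parameters differ by at most $|I|\sqrt{2/k_2}\le|I|$. The instance is therefore admissible.

We claim that, for large $n$, the expected loss is at least $ph^2/1600$ in each of the first $B'$ rounds of each phase. Since $B'ph^2=\Omega(q/g^4)$, the claim proves the theorem.

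Suppose that the claim fails along a sequence $n\to\infty$. The earlier phases are independent of the current one, so we may fix them at their most favorable values. This gives a circuit $\mathcal A$ of polynomial size that reads fewer than $B'$ examples and then predicts on a uniformly chosen row with expected loss below $ph^2/1600$. We use $\mathcal A$ to test a given matrix $\bm A$.

\smallskip
\noindent\textbf{Step 3: Simulating the examples.} For each $i\le M$, toss a fair coin $\beta_i\in\{0,1\}$. Let $\bm a_i$ be row $i$ of $\bm A$ if $\beta_i=1$, and a fresh uniform row otherwise. Draw the indices of the examples, and let $\nu_i$ be the number of occurrences of $i$.

For each $i$ with $\nu_i\ge1$, put $\eta_i=h\sqrt{\nu_i}$. Let $\varphi_\eta$ denote the density of $\mathcal N(\eta,1)$. If $\beta_i=1$, draw $\gamma_i$ from $\varphi_{\eta_i}$. If $\beta_i=0$, draw $\gamma_i$ by rejection sampling from the density proportional to $(2\varphi_0-\varphi_{\eta_i})_+$. Take a standard Gaussian vector in $\R^{\nu_i}$, replace its component along $\bm1/\sqrt{\nu_i}$ by $\gamma_i$, and add $\sigma(z_0)$ to every coordinate. The coordinates are the outputs for row $i$.

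Suppose that the alternative holds, and let $C$ be the planted column set. A planted row has $\beta_i=1$, so its outputs are exactly independent $\mathcal N(\sigma(z_1),1)$ variables. The following four changes turn the simulation into the hard phase. Each changes the joint law by $o(1)$ in total variation.
\begin{itemize}
\item[(a)] Make the first $M$ rows of $\bm A$ planted independently with probability $2p$. Sampling $M$ times with and without replacement from a two-color urn of size $m$ differ by $\OO(M/m)=\OO(1/g)$ \cite[Theorem 4]{DF80}. The rows $\bm a_i$ are now planted independently with probability $p$.

\item[(b)] A row that is not planted is uniform regardless of its coin, and that coin equals $1$ with probability $(1/2-p)/(1-p)$. Make these coins fair. The relative entropy is at most $4Mp^2=o(1)$.

\item[(c)] By the Chernoff bound, all $\nu_i\le g/H^2$ except with probability $M2^{-g/4}$. In that case $\eta_i\le g^{-1/2}$. The function $2\varphi_0-\varphi_{\eta_i}$ has integral $1$, and its negative part has mass at most $\Pr[\mathcal N(\eta_i,1)>(\ln2)/\eta_i]=e^{-\Omega(g)}$. So, with a fair coin, the law of $\gamma_i$ is within $e^{-\Omega(g)}$ of $\mathcal N(0,1)$. Forget the coins, and make the outputs of all rows that are not planted independent $\mathcal N(\sigma(z_0),1)$ variables. The total cost is $Me^{-\Omega(g)}$.

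\item[(d)] Condition these rows to be ordinary. By Hoeffding's inequality, this costs at most $2Me^{-k_2/(8K^2)}=o(1)$. Then move the means of their outputs from $\sigma(z_0)$ to $\sigma(z_t)$. By \eqref{eq:par}, the relative entropy is at most $B'\sigma[J]^2/2=o(1)$.
\end{itemize}

\noindent\textbf{Step 4: The test.} Give the simulated examples to $\mathcal A$ and evaluate it on each of the $M$ rows. Flag a row if the prediction exceeds $\sigma(z_0)+h/2$. Let $\mathcal F$ be the set of flagged rows with $\beta_i=1$. Accept if $|\mathcal F|\ge pM/2$ and at least $k_2$ columns of $\bm A$ have average at least $1/2$ over $\mathcal F$.

In the hard phase, a flagged ordinary row or an unflagged planted row has loss at least $h^2/16$, by \eqref{eq:par}. The expected number of such rows is thus at most $pM/100$, and their number is at most $pM/10$ with probability at least $0.9$. With probability $1-o(1)$, at least $0.9pM$ rows are planted. By Step~3, both events hold in the simulation with probability at least $0.9-o(1)$ under the alternative. Then $\mathcal F$ contains at least $0.8pM$ planted rows and at most $0.1pM$ others. Every column in $C$ has average at least $7/9$ over $\mathcal F$, and the test accepts.

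Under the null hypothesis, acceptance requires an $\ell\times k_2$ submatrix of $\bm A$ with $\ell\ge pM/2$ and average at least $1/2$. The probability that one exists is at most
\[
\sum_{\ell\ge pM/2}m^\ell d^{k_2}e^{-\ell k_2/8}=o(1),
\]
because $k_2/\log m\to\infty$ and $pM/\log d\to\infty$. The two error probabilities sum to at most $0.1+o(1)$, which contradicts Assumption~\ref{as:bpc}.
\end{proof}

\section{Applications}\label{sec:app}
It remains to evaluate the modulus. Throughout this section, $0\le V\le T$. We say that \emph{the polynomial-time regret is} $\mathcal R$ if two statements hold. First, the learner of Section~\ref{sec:up} has regret at most ${\rm poly}(n,\log T)\,\mathcal R$. Second, under the hypotheses of Theorem~\ref{thm:low}, every learner of polynomial size has regret $\Omega(n^{-\varepsilon}\mathcal R)$ on some instance.

For every activation below, Proposition~\ref{prop:stat} and \eqref{eq:Q1} give regret ${\rm poly}(n,\log T)(1+T^{1/3}V^{2/3})$ with unlimited computation. Any excess over this is a computational cost. The proofs are in Appendix~\ref{app:app}.

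\subsection{Leaky ReLU}
\begin{corollary}[Polynomial-Time Regret for the Leaky ReLU]\label{cor:leaky}
For $\sigma(z)=\max\{\kappa z,z\}$ with $0<\kappa\le1$, the polynomial-time regret is
\[
\min\big\{\sqrt{T(1+V)},\ \kappa^{-1}+\kappa^{-1/3}T^{1/3}V^{2/3}\big\},
\]
uniformly in $\kappa$.
\end{corollary}
The quasar-convexity constant $\kappa$ does not affect the minimax rate, but an efficient learner must pay for it.

\subsection{Logistic Function}
\begin{corollary}[Polynomial-Time Regret for the Logistic Function]\label{cor:log}
For $\sigma(z)=(1+e^{-Rz})^{-1}$ with $1\le R\le n^{1/5}$, the polynomial-time regret is
\[
T^{1/3}V^{2/3}+\min\big\{\sqrt{T(1+V)},\ e^R(1+V)\big\}.
\]
\end{corollary}
Here $R$ bounds the argument of the logistic function. The factor $e^R$ cannot be removed efficiently. Unlike the leak in Corollary~\ref{cor:leaky}, it does not enter the term $T^{1/3}V^{2/3}$. Two activations with the same slope ratio can therefore have different rates.

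\subsection{Single ReLU}
\begin{corollary}[Polynomial-Time Regret for the ReLU]\label{cor:relu}
For $\sigma(z)=\max\{0,z\}$, the polynomial-time regret is $\sqrt{T(1+V)}$.
\end{corollary}
Without assumptions on the input distribution, the slow rate of the GLM-tron is thus optimal among efficient learners.

\subsection{Activations with Vanishing Slope}
\begin{corollary}[Fast Rates without Quasar-Convexity]\label{cor:dbl}
\leavevmode
\begin{itemize}
\item[(i)] Suppose that $\sigma[I]\le A(|I|/|J|)^b\sigma[J]$ for all $J\subseteq I$, where $A,b\ge1$ are constants. Then the learner of Section~\ref{sec:up} has regret at most ${\rm poly}(n,\log T)(1+Q_1)$. This applies to every fixed nondecreasing $\sigma$ that is real-analytic on $[-1,1]$.
\item[(ii)] Fix $1\le a\le b$. Let $\sigma(z)=z^a$ for $z\ge0$, and let $\sigma(z)=-|z|^b$ for $z<0$. For $V=0$, the polynomial-time regret is $T^{(1-a/b)/2}$, where the polynomial factor depends on $b$.
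\end{itemize}
\end{corollary}
The condition in (i) is quasisymmetry in the sense of Beurling and Ahlfors \cite{BA56}. It permits $\sigma'(0)=0$. In that case $\w=\bm0$ is a stationary point of the squared loss, and in general not a minimizer, so quasar-convexity fails for every constant. Part (ii) shows that every exponent in $[0,1/2)$ occurs.

The degree of the polynomial factor must grow with $b$. For $a=b$, the pair $I=[-1,1]$ and $J=[-1/K,1/K]$ gives the lower bound $n^{-\varepsilon}\min\{\sqrt T,n^{b/5}\}$ in Theorem~\ref{thm:low}.

\section{Conclusion}\label{sec:conc}
A single modulus of the activation describes both the statistical and the computational cost of tracking a GLM from noisy outputs. The first is its value at ratio $1$. Under the bipartite planted clique conjecture, the second is its value at a ratio polynomial in the dimension. Three questions remain open: the exact power of the dimension, whether a proper learner attains the upper bound, and whether the dynamic lower bound holds for every activation under a time-invariant input distribution.

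\appendix
\section{Proofs for Section~\ref{sec:prob}}\label{app:prelim}
\begin{proof}[Proof of Lemma~\ref{lem:agg}]
We combine the update of \cite{FSSW97} with a tempered likelihood, as in \cite{Zha06}. All weights start at $1$. In a given round, let $\pi$ be the weights of the predicting specialists, normalized to sum to $1$, and predict $\hat y=\sum_i\pi_i\hat y_i$. Put
\[
\ell_i=(\hat y_i-y)^2,\qquad\hat\ell=-4\ln\sum_i\pi_i\exp(-\ell_i/4).
\]
Multiply the weight of each predicting specialist by $\exp((\hat\ell-\ell_i)/4)$. The total weight remains $D$, so $\sum_{t\in A_i}(\hat\ell_t-\ell_{i,t})\le4\ln D$.

Let $r_i=\hat y_i-\sigma(z)\in[-2,2]$. Then $\ell_i-\xi^2=r_i^2-2r_i\xi$, which has conditional mean $r_i^2$. By Jensen's inequality and the sub-Gaussian bound, the conditional mean of $\hat\ell-\xi^2$ is at least
\[
-4\ln\sum_i\pi_ie^{-r_i^2/8}\ge4\sum_i\pi_i(1-e^{-r_i^2/8})\ge\frac14\sum_i\pi_ir_i^2\ge\frac14(\hat y-\sigma(z))^2.
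\]
Whether $t\in A_i$ is decided before $\xi_t$ is drawn. Taking expectations proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dyadic}]
Single rounds satisfy both conditions, and both conditions pass to subwindows. This gives the partition and the refinement property. Fewer than $2S$ windows are too long. At each of the $L$ depths above the leaves, at most $V/v$ windows have variation above $v$. Every part other than the whole horizon is one of the two children of a window of these two kinds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stat}]
For the lower bound, apply Step~1 of the proof of Theorem~\ref{thm:low} with $K=1$. That step uses no computational assumption. Here $q\le\min\{BH^2,1\}$, so \eqref{eq:twopoint} gives regret at least $Sq/16\ge Q_1/128$.

For the upper bound, take a net of the unit ball with mesh $T^{-2}/(2\sqrt n)$ that contains $\bm0$. For each window $W$ and net point $\w$, let a specialist predict $\sigma$ at the clipped value of $\langle\w,\x_t\rangle$ in the rounds of $W$. Then $\ln D=\OO(n\log(nT))$.

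If $j^\star=0$, select the specialist with the whole horizon and $\w=\bm0$. Otherwise, Lemma~\ref{lem:dyadic} splits the horizon into $\OO(L\sqrt nS_{j^\star})$ windows of variation at most $\lambda_{j^\star}/(2\sqrt n)$, and $S_{j^\star}\le2S_{j^\star-1}\le2Q_1$. On each window, select the net point closest to the first parameter. In both cases every selected prediction errs by at most $\omega_{j^\star}$. Lemma~\ref{lem:agg} and \eqref{eq:crit} complete the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:app}}\label{app:app}
By Theorems~\ref{thm:up} and~\ref{thm:low}, the polynomial-time regret is $\mathcal R\ge1$ whenever $\Omega(\mathcal R)\le Q_K\le{\rm poly}(K)\mathcal R$ for all $K\ge\max\{2,n^{1/5}\}$.

\begin{proof}[Proof of Corollaries~\ref{cor:leaky} and~\ref{cor:relu}]
Let $\tau=|I|\le2$. Then $\sigma[I]\le\tau$ and $\sigma[J]\ge\kappa\tau/K$. The middle term of \eqref{eq:Q} is at most $2\sqrt{T(1+V)}$. Suppose that $\kappa>0$. If $\tau\ge V$, the last term is at most $2K/\kappa$. If $\tau<V$, the minimum of the last two terms is at most
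\[
\min\Big\{\sqrt{2TV\tau},\ \frac{2KV}{\kappa\tau}\Big\}\le(2TV\tau)^{1/3}\Big(\frac{2KV}{\kappa\tau}\Big)^{1/3}=\Big(\frac{4K}\kappa\Big)^{1/3}T^{1/3}V^{2/3}.
\]

For the lower bound, take $I=[-r,r]$ and $J=[-r,0]$, where
\[
r=\min\big\{1,\ \max\{(\kappa^2T)^{-1/2},\,(V/(\kappa^2T))^{1/3}\}\big\},
\]
and $r=1$ if $\kappa=0$. Then $\sigma[I]\ge r$ and $\sigma[J]=\kappa r$. If $r<1$, then $\kappa^2r^2T=\max\{1,V/r\}=\Theta(S_I)$. All three terms are then $\Omega(\kappa r^2T)$, and $\kappa r^2T=\max\{\kappa^{-1},\kappa^{-1/3}T^{1/3}V^{2/3}\}$. If $r=1$, then $\kappa^2T\le2S_I$. Since $V\le T$, all three terms are then $\Omega(\sqrt{T(1+V)})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:log}]
The function $\ln\sigma'$ is even and $R$-Lipschitz, so $\sigma[I]/\sigma[J]\le Ke^{R\min\{|I|,1\}}$. By \eqref{eq:Q1}, pairs with $|I|\le1/R$ contribute at most $eKQ_1\le eK(1+T^{1/3}(RV)^{2/3})$. For the other pairs, $S_I\le R(1+V)$, and they contribute at most $KR\min\{\sqrt{T(1+V)},e^R(1+V)\}$. Since $R\le K$, this is the upper bound.

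For the lower bound, first take $I=[-1,0]$ and $J=[-1,-1+1/R]$. Then $\sigma[I]\ge1/5$ and $\sigma[J]\le e^{1-R}$, which gives the second summand. For $V>0$, take $I=J=[0,(V/T)^{1/3}]$. Concavity gives $\sigma[I]\ge|I|/5$, and this yields the first summand.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dbl}]
(i) The first and last terms of \eqref{eq:Q} give $Q_K\le AK^bQ_1$, and Theorem~\ref{thm:up} applies. If $\sigma$ is analytic and not constant, then $\sigma'$ equals $|P|$ times a positive continuous function, for some polynomial $P$ of degree $k$. Rescale $J$ to $[0,1]$ and use the equivalence of norms on polynomials of degree at most $k$. This gives $\int_I|P|\le C_k(|I|/|J|)^{k+1}\int_J|P|$, which implies the condition.

(ii) Constants may depend on $b$. Let $\tau=|I|$. If $I$ is at distance at least $\tau$ from $0$, the slope varies on $I$ by a factor of at most $2^b$, and the last term of \eqref{eq:Q} is at most $2^bK$. Otherwise, $\sigma[I]=\OO(\tau^a)$ and $\sigma[J]\ge(\tau/(2K))^b$. The pair then contributes
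\[
\OO\big(\min\{\tau^a\sqrt T,\ K^b\tau^{a-b}\}\big)=\OO\big(K^bT^{(1-a/b)/2}\big).
\]
For the lower bound, take $I=[-r,r]$ and $J=[-r,0]$ with $r=T^{-1/(2b)}$. All three terms are at least $T^{(1-a/b)/2}$.
\end{proof}

\end{document}
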